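# A Short Proof of Practical Stability for Saddle Point Seeking with Lagrangian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract:** Grushkovskaya and Ebenbauer showed that agents measuring only the Lagrangian of a convex program can practically stabilize its set of saddle points. This note gives a short, self-contained proof of practical uniform asymptotic stability. We assume a strictly convex objective, the Slater condition, and the existence of a saddle point. The proof applies to periodic extremum seeking loops that satisfy a mild regularity condition, keep the multipliers non-negative, and have a saddle point flow with diagonal gains as their Lie bracket system. It rests on one observation: near the saddle points, only the saddle points themselves have an infinite past. Under a growth condition on the multiplier gains, we also determine the exact region of attraction.

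*Keywords:* multi-agent systems, convex optimization, extremum seeking, saddle points, practical stability.

## 1. INTRODUCTION

Let $F,g_1,\dots,g_m\in C^2(\mathbb R^n)$ be convex. A group of agents with joint position $x\in\mathbb R^n$ is to solve

$$\inf_x F(x)\quad\text{s.t.}\quad g_j(x)\le 0,\ j=\overline{1,m},\tag{1}$$

by approaching the set $S$ of saddle points of

$$L(x,\lambda)=F(x)+\sum_{j=1}^m\lambda_jg_j(x),\qquad q=(x,\lambda)\in Q:=\mathbb R^n\times\mathbb R^m_+ .\tag{2}$$

Gradient flows for this task go back to Arrow et al. (1958). A smooth flow with $\dot\lambda_j=\lambda_jg_j(x)$ was studied in Dürr and Ebenbauer (2011); see also Michalowsky et al. (2017). Dürr et al. (2013b) combined it with extremum seeking in $x$, using measured constraint values. Grushkovskaya and Ebenbauer (2016) added extremum seeking loops for the multipliers, so that the value of $L$ is the only measurement. Their main result is the practical uniform asymptotic stability of $S$.

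The established route to such a result has three stages. One proves a finite-time approximation theorem for the Lie bracket system (Dürr et al. (2013a)). One proves that asymptotic stability of this system implies practical stability of the original one (Moreau and Aeyels (2000); Dürr et al. (2013a); see McNamee et al. (2025) for a recent account of such implications). Finally, one proves stability and attractivity for the saddle point flow. The last stage needs care, because optimal multipliers may be non-unique and may lie on the boundary of the orthant, where the natural Lyapunov functions can be singular.

We use none of these results. If practical stability or attractivity fails, we shift the moment of failure to $t=0$ and let the frequency tend to infinity. This produces a trajectory of the flow that ends outside $S$ after an infinite past near $S$. A convexity inequality excludes such trajectories. There is no trajectory error estimate, no concatenation of time intervals, and no Lyapunov function for the set $S$. Apart from elementary facts on differential equations, only the Arzelà–Ascoli theorem and Barbalat's lemma are needed. The argument gives no explicit bound on the required frequency.

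The ingredients are classical. Testing asymptotic stability on negative semi-trajectories is an idea of Zubov and of Ura and Kimura; see Zubov (1964); Ura and Kimura (1964). The integration by parts in Lemma 2 is the device of Kurzweil and Jarník (1987). The function (11) is a difference of Bregman distances (Bregman (1967)). For linear multiplier gains it is, up to a constant, the usual logarithmic Lyapunov function of the smooth flow. Our contribution is their combination, in particular the use of (11) in backward time, where it need not be bounded below.

One limitation concerns the comparison with the source. The copy of Grushkovskaya and Ebenbauer (2016) available for this work ends with the control law of the agents, before the multiplier loop and the formal statement of the theorem. We therefore could not compare the hypotheses verbatim. We prove the result announced there for every multiplier loop satisfying A1–A4 below, both in local form (Theorem 1) and, under a growth condition, in semi-global form (Theorem 2).

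Section 2 fixes the setting. Section 3 contains the theorems and their proofs, and Section 4 applies them to unicycles. The stability notions are recalled in the Appendix.

## 2. PRELIMINARIES

### 2.1 Lie bracket approximation

We consider closed-loop systems on $Q$ of the form

$$\dot q=f_0(q)+\sqrt\omega\sum_{a=1}^l f_a(q)\,u_a(\omega t).\tag{3}$$

Write $X_ah=\nabla h\cdot f_a$, and call $x_1,\dots,x_n,\lambda_1^2,\dots,\lambda_m^2$ the *test functions*. We assume the following.

**A1** The inputs $u_a$ are bounded and measurable, with a common period and zero mean.

**A2** The fields $f_0,\dots,f_l$ are continuous on $Q$, and their $\lambda_j$-components vanish where $\lambda_j=0$.

**A3** $X_ah\in C^1(Q)$ for $a=\overline{1,l}$ and every test function $h$.

Assumption A3 holds for all $C^1$ fields. The multipliers are squared only to admit fields containing $\sqrt{\lambda_j}$ as well. By A1–A2, Carathéodory solutions in $Q$ exist and can be continued as long as they are bounded. They need not be unique, and our stability statements refer to all of them.

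Let $U_a$ be a primitive of $u_a$, which is periodic, and let $\nu_{ab}$ be the mean of $U_au_b$. Since $(U_aU_b)'$ has zero mean, $\nu_{ab}=-\nu_{ba}$. In the interior of $Q$, the *Lie bracket system* of (3) is

$$\dot q=\bar f(q):=f_0(q)+\sum_{1\le a<b\le l}\nu_{ab}[f_a,f_b](q),\qquad [f_a,f_b]=\frac{\partial f_b}{\partial q}f_a-\frac{\partial f_a}{\partial q}f_b .$$

By antisymmetry, every test function satisfies

$$\nabla h\cdot\bar f=X_0h-\sum_{a,b=1}^l\nu_{ab}X_bX_ah.\tag{4}$$

### 2.2 Saddle points

A point $(x^*,\mu)\in Q$ belongs to $S$ if $L(x^*,\lambda)\le L(x^*,\mu)\le L(x,\mu)$ for all $(x,\lambda)\in Q$. Our assumptions on (1) are as follows.

**B1** $F$ is strictly convex and $S\neq\emptyset$.

**B2** There is $\bar x$ with $g_j(\bar x)<0$ for all $j$ (the Slater condition).

For $p=(\xi,\mu)\in Q$, define the *gap*

$$G_p(x,\lambda)=L(x,\mu)-L(\xi,\lambda).$$

If $p=(x^*,\mu)\in S$, then $G_p\ge0$, since it is the sum of the non-negative terms $L(x,\mu)-L(p)$ and $L(p)-L(x^*,\lambda)$. The first term vanishes only for $x=x^*$, by strict convexity. The second vanishes only if $\lambda$ maximizes $L(x^*,\cdot)$. Since critical points of $L(\cdot,\lambda)$ are minimizers, we obtain, for $p\in S$,

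$$G_p(q)=0\ \Rightarrow\ x=x^*;\qquad\quad G_p(q)=0,\ \nabla_xL(q)=0\ \Rightarrow\ q\in S.\tag{5}$$

As $G_p(p')=-G_{p'}(p)$, all saddle points share the same $x^*$. They satisfy $\mu_jg_j(x^*)=0$, because $\mu$ maximizes $L(x^*,\cdot)$. Hence $F(x^*)\le F(\bar x)+\sum_j\mu_jg_j(\bar x)$, which bounds $\mu$. Thus the closed set $S$ is compact.

Write $p\preceq q$ if every multiplier that vanishes at $q$ also vanishes at $p$, and put

$$D=\{q\in Q:\ p\preceq q\ \text{for some }p\in S\}.$$

This set is open in $Q$. It contains $S$ and all points whose multipliers are positive.

## 3. AGENTS WITH SINGLE-INTEGRATOR DYNAMICS

### 3.1 The closed loop and the main result

Let $\kappa_1,\dots,\kappa_{n+m}$ be distinct positive rationals. With the controls of Grushkovskaya and Ebenbauer (2016), the agents obey

$$\dot x_i=\sqrt{\kappa_i\omega}\,\big(\alpha_{1i}L(q)\cos\kappa_i\omega t+\alpha_{2i}\sin\kappa_i\omega t\big),\tag{6}$$

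where we take $\alpha_{1i}\alpha_{2i}>0$. Examples of multiplier loops driven by $L$ alone are

$$\dot\lambda_j=\lambda_j^{\rho}\sqrt{\kappa_{n+j}\omega}\,\big(\beta_{1j}L(q)\cos\kappa_{n+j}\omega t-\beta_{2j}\sin\kappa_{n+j}\omega t\big),\tag{7}$$

with $\beta_{1j}\beta_{2j}>0$ and $\rho\ge1/2$.

System (6), (7) satisfies A1–A3. Each ordered pair of inputs $\sqrt\kappa\cos\kappa\theta$, $\sqrt\kappa\sin\kappa\theta$ has $\nu_{ab}=1/2$, and inputs of different frequencies have $\nu_{ab}=0$. Since $[Lf,f]=-(\nabla L\cdot f)f$, the Lie bracket system is the *saddle point flow*

$$\dot x_i=-c_i\frac{\partial L}{\partial x_i}(q),\qquad \dot\lambda_j=\varphi_j(\lambda_j)\,g_j(x),\tag{8}$$

with $c_i=\alpha_{1i}\alpha_{2i}/2$ and $\varphi_j(s)=\beta_{1j}\beta_{2j}s^{2\rho}/2$. We retain only the following property.

**A4** The Lie bracket system of (3) is (8), where $c_i>0$ and each $\varphi_j:[0,\infty)\to[0,\infty)$ is locally Lipschitz and vanishes exactly at $0$.

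Then $\bar f$ and identity (4) extend to $Q$ by continuity. The points of $S$ are equilibria of (8). Along a solution of (8), each multiplier is either always zero or always positive, so $D$ is invariant.

**Theorem 1.** *Under A1–A4 and B1–B2, the set $S$ is locally practically uniformly asymptotically stable for (3) in $Q$. In particular, under B1–B2 this holds for (6), (7).*

**Theorem 2.** *Suppose, in addition, that*

$$\int_1^\infty\frac{s\,ds}{\varphi_j(s)}=\infty,\qquad j=\overline{1,m},\tag{9}$$

*as is the case for (7) with $1/2\le\rho\le1$. Then, for every compact $C\subset D$, the solutions starting in $C$ are practically uniformly bounded, and $S$ is practically uniformly attractive from $C$.*

### 3.2 Proof of Theorem 1

Barbalat's lemma states that if a differentiable function has a finite limit at infinity and a uniformly continuous derivative, then the derivative tends to zero (Khalil (2002), Lemma 8.2). We apply it as $t\to-\infty$.

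**Lemma 1.** *If a solution $q$ of (8) stays in a compact subset of $D$ for all $t\le0$, then $q(0)\in S$.*

*Proof.* Write (8) as $\dot q_i=-\gamma_i(q_i)M_i(q)$, where $M=(\nabla_xL,-\nabla_\lambda L)$, $\gamma_i\equiv c_i$ for $i\le n$, and $\gamma_{n+j}=\varphi_j$. Since $L$ is convex in $x$ and affine in $\lambda$, every $p=(\xi,\mu)\in Q$ satisfies

$$(q-p)\cdot M(q)\ge\big(L(q)-L(\xi,\lambda)\big)+\big(L(x,\mu)-L(q)\big)=G_p(q).\tag{10}$$

For $p\preceq q(0)$, put

$$V_p(t)=\sum_i\int_{q_i(0)}^{q_i(t)}\frac{s-p_i}{\gamma_i(s)}\,ds,\tag{11}$$

omitting the multipliers that are identically zero. The omitted indices have $q_i=p_i=0$, so

$$\dot V_p=-(q-p)\cdot M(q)\le-G_p(q),\qquad V_p(0)=0.\tag{12}$$

In particular, if also $p\in S$, then

$$V_p(t)\ge\int_t^0G_p(q(\tau))\,d\tau\ge0\qquad\text{for }t\le0.\tag{13}$$

Choose $t_k\to-\infty$ with $q(t_k)\to z\in D$. Then $z\preceq q(0)$. We use (13) twice.

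First, take $p\in S$ with $p\preceq z$. Each term of $V_p(t_k)$ is bounded above in $k$. Indeed, it converges if $\gamma_i(z_i)>0$. Otherwise $z_i=p_i=0$, and the term is negative for large $k$. By (13), $G_p(q(\cdot))$ is integrable on $(-\infty,0]$.

As $q$ is bounded and Lipschitz, both $G_p(q(\cdot))$ and $\dot x$ are uniformly continuous. Barbalat's lemma gives $G_p(q(t))\to0$, so $x(t)\to x^*$ by (5) and compactness. A second application gives $\dot x(t)\to0$. Therefore $G_p(z)=0$ and $\nabla_xL(z)=0$, so $z\in S$ by (5).

Second, take $p=z$. The $i$-th term of $V_z(t_k)$ tends to

$$-\int_{z_i}^{q_i(0)}\frac{s-z_i}{\gamma_i(s)}\,ds\in[-\infty,0],$$

which is zero only if $q_i(0)=z_i$. Since $V_z(t_k)\ge0$ by (13), we conclude that $q(0)=z\in S$. ∎

**Lemma 2.** *Let $K\subset D$ be compact, and let $q^k:[s_k,t_k]\to K$ solve (3) with $\omega=\omega_k\to\infty$. Suppose that*

$$q^k(s_k)\to q^-,\qquad q^k(t_k)\to q^+,\qquad t_k-s_k\to T\in[0,\infty].$$

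*If $T<\infty$, the flow (8) carries $q^-$ to $q^+$ in time $T$. If $T=\infty$, then $q^+\in S$.*

*Proof.* Let $h$ be a test function. Along (3), the terms of order $\sqrt\omega$ cancel in the following derivative, so that almost everywhere

$$\frac d{dt}\Big(h-\frac1{\sqrt\omega}\sum_aU_aX_ah\Big)=X_0h-\sum_{a,b}U_au_b\,X_bX_ah-\frac1{\sqrt\omega}\sum_aU_aX_0X_ah.\tag{14}$$

Here $a,b=\overline{1,l}$, and $U_a,u_b$ are evaluated at $\omega t$.

Put $y^k(t)=q^k(\max\{t_k+t,s_k\})$ for $t\le0$. All functions in (14) are bounded on $K$, so

$$|h(y^k(t))-h(y^k(s))|\le\mathrm{const}\cdot\big(|t-s|+\omega_k^{-1/2}\big).$$

Each $y^k$ is uniformly continuous, $\omega_k\to\infty$, and the test functions together map $K$ homeomorphically onto its image. Hence the sequence $(y^k)$ is equicontinuous. By Arzelà–Ascoli, a subsequence converges locally uniformly to some $y:(-\infty,0]\to K$. We have $y(0)=q^+$, and $y(-T)=q^-$ if $T<\infty$.

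The functions $t\mapsto(U_au_b)(\omega_k(t_k+t))-\nu_{ab}$ are uniformly bounded, and their integrals over intervals are $O(1/\omega_k)$. They therefore tend weakly to zero on bounded intervals, where $X_bX_ah(y^k)$ converges uniformly. Integrating (14), passing to the limit and using (4), we obtain

$$\frac d{dt}h(y)=\nabla h(y)\cdot\bar f(y)\qquad\text{on }(-T,0).$$

For $h=x_i$, this is the first equation of (8). For $h=\lambda_j^2$, it is the second equation wherever $\lambda_j>0$. There $|\dot\lambda_j|\le\mathrm{const}\cdot\lambda_j$, so $\lambda_j$ is positive throughout or zero throughout, and the equation holds in both cases.

Thus $y$ solves (8) on $(-T,0)$. This proves the first assertion, and Lemma 1 gives the second. ∎

*Proof of Theorem 1.* Fix $r>0$ such that $K_r=\{q\in Q:d(q,S)\le r\}\subset D$.

*Stability.* Suppose that practical uniform stability fails for some $\varepsilon\in(0,r]$. Then there are solutions $q^k$, with $\omega_k\to\infty$ and $d(q^k(s_k),S)\to0$, that reach distance $\varepsilon$ from $S$ at a first time $t_k>s_k$. Lemma 2 applies to a subsequence, with $K=K_r$. Since $q^-\in S$ is an equilibrium, both of its cases give $q^+\in S$. This contradicts $d(q^+,S)=\varepsilon$.

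*Attractivity.* By stability, there is $\delta>0$ such that, for all large $\omega$, solutions starting in $B_\delta(S)$ stay in $K_r$. Suppose that attractivity from $B_\delta(S)$ fails for some $\varepsilon>0$. Then there are solutions $q^k:[s_k,t_k]\to K_r$ with $\omega_k\to\infty$, $t_k-s_k\to\infty$ and $d(q^k(t_k),S)\ge\varepsilon$. After passing to a subsequence, this contradicts Lemma 2. ∎

### 3.3 Proof of Theorem 2

The attractivity argument just given works with any compact $K\subset D$ in place of $K_r$. It therefore suffices to confine the solutions starting in $C$ to such a set for all large $\omega$. The next lemma uses the time-averaged gap estimate familiar from mirror descent (Nemirovski and Yudin (1983)).

**Lemma 3.** *Under (9), every solution of (8) with $q(0)\in D$ exists for all $t\ge0$ and comes arbitrarily close to $S$.*

*Proof.* Take $p=(x^*,\mu)\in S$ with $p\preceq q(0)$. Put $\bar p=(\bar x,\bar\mu)$, where $\bar\mu=\mu+\eta\lambda(0)$. For small $\eta>0$, the convex function $L(\cdot,\bar\mu)$ is strictly larger on the unit sphere about $x^*$ than at $x^*$, because this is true for $\eta=0$. It is therefore coercive. By B2, $-L(\bar x,\cdot)$ is coercive on $\mathbb R^m_+$. Hence, for some $c>0$, the function $H=G_{\bar p}+c$ is non-negative and has compact sublevel sets in $Q$.

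For $0<\theta\le1/2$, let $p_\theta=(1-\theta)p+\theta\bar p$. Its multipliers are positive exactly where those of $q(0)$ are. Thus each integral in $V_{p_\theta}$, as a function of its upper limit, is bounded below. By (9), it tends to $+\infty$ as $|q_i|\to\infty$. Inequality (12) holds along any solution of (8), and $G_p(q)$ is concave in $p$, so

$$\dot V_{p_\theta}\le\theta c-\big((1-\theta)G_p+\theta H\big)\le\theta c.$$

This excludes finite escape time.

Since $V_{p_\theta}$ is bounded below, the integral of $(1-\theta)G_p+\theta H$ over some interval $[2N,2N+2]$ is at most $3\theta c$. The first half of that interval contains a time $\tau_\theta$ with

$$H(q(\tau_\theta))\le3c,\qquad\int_{\tau_\theta}^{\tau_\theta+1}G_p(q(t))\,dt\le6\theta c.$$

Let $z$ be a limit point of $q(\tau_\theta)$ as $\theta\to0$. By continuous dependence, $G_p$ vanishes on an initial segment of the solution starting at $z$. By (5), $x\equiv x^*$ on that segment. Hence $\nabla_xL(z)=0$, and (5) gives $z\in S$. ∎

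*Proof of Theorem 2.* The flow (8) is itself a system (3), with no oscillatory terms. By Theorem 1, its solutions from some $B_\delta(S)$ stay in $K_r$. By Lemma 3 and continuous dependence, each point of $C$ has a compact neighborhood in $D$ that the flow carries into $B_\delta(S)$ at some finite time. Finitely many of these neighborhoods cover $C$. As $D$ is invariant, some compact $K'\subset D$ contains $S$ and all forward trajectories of (8) from $C$.

Choose $R>0$ with $K=\{q\in Q:d(q,K')\le R\}\subset D$. Suppose that solutions of (3) starting in $C$, with $\omega_k\to\infty$, reach distance $R$ from $K'$. Stop them at the first such time and pass to a subsequence. Both cases of Lemma 2 give $q^+\in K'$, a contradiction.

Thus, for all large $\omega$, solutions starting in $C$ stay in $K$. This proves boundedness, and attractivity follows as in Theorem 1. ∎

*Remark 1.* The region $D$ cannot be enlarged. If $q(t_0)\notin D$, then by A2 there is a solution that remains in the closed face $\{z\in Q:z\preceq q(t_0)\}$. This face has positive distance from $S$.

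*Remark 2.* Neither uniqueness of the multipliers, strict complementarity, nor a positive definite Hessian was used. Strict convexity served only to make $x^*$ the unique minimizer of $L(\cdot,\mu)$ for each $(x^*,\mu)\in S$.

*Remark 3.* Assumption B2 may be replaced by compactness of $S$. If B2 fails, there is a non-zero $w\in\mathbb R^m_+$ with $\sum_jw_jg_j\ge0$ on $\mathbb R^n$ (Rockafellar (1970), Theorem 21.1). Then $S$ contains the ray $(x^*,\mu+sw)$, $s\ge0$.

## 4. AGENTS WITH UNICYCLE DYNAMICS

Since the theorems depend on the loop only through A1–A4, unicycles require just one more bracket. Let $x$ consist of planar positions $x^i$ with

$$\dot x^i=v_i(\cos\vartheta_i,\ \sin\vartheta_i)^T.$$

Following the bounded update rate design of Scheinker and Krstić (2014), prescribe the speeds and headings

$$v_i=\alpha_i\sqrt{\kappa_i\omega},\qquad\vartheta_i=\kappa_i\omega t+b_iL(q),\qquad\alpha_i,b_i>0.\tag{15}$$

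For the multipliers, use either (7) or

$$\dot\lambda_j=\beta_j\lambda_j^\rho\sqrt{\kappa_{n+j}\omega}\,\cos\big(\kappa_{n+j}\omega t-b_{n+j}L(q)\big),\qquad\beta_j,b_{n+j}>0.\tag{16}$$

**Corollary 1.** *Under B1–B2, the conclusion of Theorem 1 holds for these closed loops in $(x,\lambda)$ if $\rho\ge1/2$. The conclusion of Theorem 2 holds if $1/2\le\rho\le1$.*

*Proof.* In the plane of agent $i$, the fields multiplying the cosine and sine inputs are

$$f=\alpha_i(\cos b_iL,\ \sin b_iL)^T,\qquad\tilde f=\alpha_i(-\sin b_iL,\ \cos b_iL)^T.$$

Their bracket is

$$[f,\tilde f]=-b_i\big(ff^T+\tilde f\tilde f^T\big)\nabla_{x^i}L=-b_i\alpha_i^2\nabla_{x^i}L.$$

For (16), the fields are $\beta_j\lambda_j^\rho\cos b_{n+j}L$ and $\beta_j\lambda_j^\rho\sin b_{n+j}L$ in the $\lambda_j$-direction, with bracket $b_{n+j}\beta_j^2\lambda_j^{2\rho}g_j$. The coefficients $\nu_{ab}$ are as in Section 3.1, so A1–A4 hold. ∎

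## 5. CONCLUSION

Under A1–A4 and B1–B2, local practical uniform asymptotic stability of the saddle points follows by compactness from two computations: the convexity inequality (12), read in backward time, and the identity (14). Under the growth condition (9), the same inequality read in forward time shows that the region of attraction is $D$.

## Appendix A. PRACTICAL STABILITY

The following notions are those of Dürr et al. (2013a), taken relative to $Q$ and to a set $C\subset Q$ of initial conditions. Let $d$ denote Euclidean distance, and let $B_\varepsilon(S)=\{q\in Q:d(q,S)<\varepsilon\}$. Each implication is required for all $t_0\in\mathbb R$, all $\omega>\omega_0$ and all maximal solutions of (3), and includes their existence on $[t_0,\infty)$.

**Definition 1.** The set $S$ is *practically uniformly stable* if for every $\varepsilon>0$ there are $\delta,\omega_0>0$ such that $q(t_0)\in B_\delta(S)$ implies $q(t)\in B_\varepsilon(S)$ for all $t\ge t_0$.

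**Definition 2.** The set $S$ is *practically uniformly attractive from $C$* if for every $\varepsilon>0$ there are $t_f,\omega_0>0$ such that $q(t_0)\in C$ implies $q(t)\in B_\varepsilon(S)$ for all $t\ge t_0+t_f$.

**Definition 3.** The set $S$ is *locally practically uniformly asymptotically stable* if it is practically uniformly stable, and practically uniformly attractive from $B_\delta(S)$ for some $\delta>0$.

**Definition 4.** The solutions starting in $C$ are *practically uniformly bounded* if there are $R,\omega_0>0$ such that $q(t_0)\in C$ implies $q(t)\in B_R(S)$ for all $t\ge t_0$.
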